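# TIME AS THE MISSING CONTROL: A MAXIMUM PRINCIPLE FOR FREE TIME PROBLEMS WHOSE MIXED CONSTRAINTS LOSE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether, in free time optimal control, the derivative of the mixed constraints along the motion can replace a missing derivative in the control. We assume that the control sets are nonempty and bounded near the optimal trajectory. Wherever the Mangasarian–Fromovitz condition fails, we assume that the active gradients become linearly independent once the derivative along any convexified admissible velocity is adjoined. For data of class $C^m$, with $m$ depending only on the number of controls minus the number of equality constraints, we prove a maximum principle. Its costate has bounded variation, its multipliers are integrable, nontriviality holds at every time, and the Weierstrass condition covers the whole control set. No convexity is needed, and the singular points may be infinitely degenerate. High smoothness is indispensable: with $k\geqslant2$ controls the result fails for data of class $C^{k-1}$.

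**Keywords:** Optimal control, free time, nonregular mixed constraints, differential algebraic equations.

## 1. INTRODUCTION

The problem treated in this paper is

$$(P)\quad\begin{cases}\text{Minimize } l(a,x(a),b,x(b))\\ \text{subject to}\\ \dot x(t)=f(t,x(t),u(t))\quad\text{a.e. }t\in[a,b]\\ 0=h(t,x(t),u(t))\quad\text{a.e. }t\in[a,b]\\ 0\geqslant g(t,x(t),u(t))\quad\text{a.e. }t\in[a,b]\\ (a,x(a),b,x(b))\in E.\end{cases}$$

The state $x$ takes values in $\mathbb R^n$, the control $u$ in $\mathbb R^k$, and $h$, $g$ in $\mathbb R^{m_h}$, $\mathbb R^{m_g}$, with $m_h\leqslant k$. The interval $[a,b]$ is a choice variable. Pure control constraints are included among the inequalities.

De Pinho, Domini and Silva [8] obtain a maximum principle for $(P)$ by turning $t$ into a state variable and applying the results of Clarke and de Pinho [7]. They impose the Mangasarian–Fromovitz condition in $u$ at every admissible control. This forces the control sets to move in a Lipschitz manner. It excludes, for instance, the birth of a new branch of controls, an event that small perturbations of the data do not remove.

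Time, however, is a special state variable, because it never stands still. *Can the motion of time make up for a rank that the control fails to supply?*

We show that it can if the data are smooth enough, and that the smoothness needed grows with the dimension. Put $d=k+1-m_h$. Under the hypotheses of section 3, the maximum principle holds for data of class $C^m$ with $m=6d\cdot d!$ (Theorem 5.1). For each $d\geqslant2$ it can fail in the class $C^{d-1}$ (Theorem 5.3). The equality constraints may lose rank on an infinite set of times, and nothing is assumed about their higher derivatives there.

Earlier work does not reach this situation. When regularity is required only near the optimal control, the Weierstrass condition is obtained on part of the control set [1, 7, 12]. Li and Ye [12] admit a singular Jacobian, but their qualification, applied with $t$ as a state, fails at each of our singular points. The theory of Dubovitskii and Milyutin covers nonregular inequalities, but requires the equalities to have full rank in $u$; see [9, 13]. Becerril and de Pinho [3] obtain a weak principle involving finitely additive measures. Becerril and Cortez [2] show that it can degenerate, and give remedies for a single inequality. Palladino and Vinter [14] prove that the Hamiltonian has bounded variation when the velocity sets have bounded variation in time. Our control sets need not have that property.

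The transversality hypothesis is in the spirit of Bressan's work on discontinuous differential equations [5]. The polynomial approximations follow Yomdin's approach to Sard's theorem [20]. The main new step is an a priori bound for the costate, Proposition 7.1.

Our theorem does not contain that of [8], which allows $C^1$ data and an arbitrary compact set of pure control constraints.

Sections 2 and 3 fix the notation and the hypotheses, and section 4 contains the geometric lemmas. The main results are stated in section 5 and applied to differential algebraic equations in section 6. The a priori bound is proved in section 7 and Theorem 5.1 in section 8.

## 2. PRELIMINARIES

We write $N^L$, $\partial^L$ and $\partial^C$ for the limiting normal cone, the limiting subdifferential and the Clarke subdifferential, and $d_A$ for the distance to $A$; see [17, 18]. The letters $C$ and $c$ denote large and small positive constants that may change from line to line.

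An *arc* is a Lipschitz function $x:[a,b]\to\mathbb R^n$, extended to $\mathbb R$ by its end values. The distance between arcs is $|a-a'|+|b-b'|+\|x-x'\|_\infty$. An admissible process is a *strong local minimum* if it minimizes the cost among the admissible processes that are close to it in this distance.

We use the following case of the free time maximum principle [18, Chapter 8]. Consider minimizing $\int_a^b\mathcal L(y,\omega)\,dt+l_0(y(a),y(b))$ subject to $\dot y=\mathcal G(\omega)$, with free horizon and free endpoints. Here $\omega$ ranges over a compact set, the data are continuous, and $\mathcal L$, $l_0$ are locally Lipschitz in the state, uniformly in $\omega$. A strong local minimum then admits an absolutely continuous $P$ with $\dot P\in\partial_y^C\mathcal L$ and $(P(a),-P(b))\in\partial^Ll_0$. The optimal control maximizes $P\cdot\mathcal G-\mathcal L$ almost everywhere, and the maximum is zero.

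The *complexity* of a semialgebraic set is a bound on the number and degrees of the polynomials defining it. In the following facts, constants depend only on complexity and ambient dimension. See [20, Chapters 4 and 5] for the first two and [4] for the third.

**(F1)** A semialgebraic set $Y$ contained in a cube of side $\delta$ has at most $C$ connected components. Any two points of one component are joined in $Y$ by a path of length at most $C\delta$.

**(F2)** A semialgebraic subset of $[0,1]^d$ of dimension at most $i$ meets at most $C\delta^{-i}$ cubes of a grid of side $\delta\leqslant1$.

**(F3)** Sets defined by a fixed first order formula from sets of bounded complexity have bounded complexity. If $\dim Y\leqslant i$, then $\overline Y\setminus Y$ has dimension less than $i$. So does the set of points near which $Y$ is not a $C^1$ manifold of dimension $i$.

## 3. ON REGULAR AND SINGULAR POINTS

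Set $y=(t,x)$, $F=(1,f)$, $G=(h,g)$ and

$$S(y)=\{u:\ h(y,u)=0,\ g(y,u)\leqslant0\},\qquad \mathcal F(y)=\operatorname{co}f(y,S(y)).$$

For $u\in S(y)$ let

$$\Lambda(y,u)=\{\lambda\in\mathbb R^{m_h}\times\mathbb R_+^{m_g}:\ \langle\lambda,G(y,u)\rangle=0\}.$$

The point $(y,u)$ is *regular* if $\lambda=0$ is the only element of $\Lambda(y,u)$ with $\lambda D_uG(y,u)=0$. This is the Mangasarian–Fromovitz condition. Otherwise the point is *singular*. We write $G_A$ for $h$ together with the active components of $g$.

Our hypotheses refer to a process $([\bar a,\bar b],\bar x,\bar u)$ with $\bar a<\bar b$. Put $\bar y(t)=(t,\bar x(t))$, and let $\Gamma$ be the graph of $\bar x$.

**(H1)** The function $l$ is locally Lipschitz and $E$ is closed. The functions $f,h,g$ are of class $C^m$, where $m=6d\cdot d!$ and $d=k+1-m_h$.

**(H2)** For $y$ in a compact neighborhood $\mathcal N$ of $\Gamma$, the sets $S(y)$ are nonempty and uniformly bounded.

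**(H3)** At each singular point $(y,u)$ with $y\in\Gamma$, and for each $v\in\mathcal F(y)$, the matrix

$$\big[\,D_tG_A+D_xG_A\,v\quad D_uG_A\,\big](y,u)$$

has full row rank.

Hypothesis (H3) is void when all points are regular. The next lemma describes the constraints locally.

**Lemma 3.1** *Let $y_0\in\Gamma$. There exist a closed ball $\mathcal O\subset\mathcal N$ centered at $y_0$, a compact convex set $\mathcal V\subset\{1\}\times\mathbb R^n$, positive numbers $\delta_0,\kappa,C$, and finitely many* charts $(X,\varphi,\upsilon)$ *with the following properties, for $y\in\mathcal O$.*

*(a) $F(y,u)+(0,e)\in\mathcal V$ whenever $u\in S(y)$ and $|e|\leqslant\delta_0$.*

*(b) $X\subset\mathbb R^d$ is a compact box, and $\varphi$, $\upsilon$ are $C^m$ maps from a neighborhood of $\mathcal O\times X$ to $\mathbb R$, $\mathbb R^k$. For $w\in X$ and $v\in\mathcal V$ we have $D_y\varphi(y,w)\cdot v\geqslant\kappa$. If $\varphi(y,w)=0$, then $\upsilon(y,w)\in S(y)$.*

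*(c) For each $u\in S(y)$, either $(y,u)$ is* stable*, meaning that it is regular and $d_{S(y')}(u)\leqslant C|y'-y|$ for all $y'\in\mathcal O$, or $u=\upsilon(y,w)$ with $\varphi(y,w)=0$ in some chart.*

*(d) $|\lambda|\leqslant C|\lambda D_{y,u}G(y,u)|$ for all $u\in S(y)$ and $\lambda\in\Lambda(y,u)$.*

*(e) If $\varphi(y,w)=0$ and $(y,\upsilon(y,w))$ is singular, then $\partial_{w_i}\varphi(y,w)=0$ for every $i$ such that $w_i$ is interior to its range.*

**Proof.** Near a regular point $(y_0,u_0)$, stability is Robinson's theorem [16].

Let $(y_0,u_0)$ be singular, and fix $f_0\in\mathcal F(y_0)$. By (H3), $D_uG_A$ has corank exactly one. Use $(t,x-tf_0)$ as coordinates for $y$. The equations $h=0$, $g_A=-\varsigma$ can then be solved for $t$ and for $\operatorname{rank}D_uG_A$ components of $u$. The solution is

$$t=\phi(x-tf_0,w),\qquad u=\upsilon(y,w),$$

where $w\in\mathbb R^d$ consists of $\varsigma$ and the remaining components of $u$. Restrict $w$ to a small box on which $\varsigma\geqslant0$, and put $\varphi=t-\phi$.

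Let $\lambda$ span the left kernel of $D_uG_A(y_0,u_0)$, and let $w_0$ correspond to $u_0$. Differentiating $G_A(y,\upsilon(y,w_0))=0$ along $\{\varphi(\cdot,w_0)=0\}$ shows that $\lambda D_yG_A$ is a multiple of $D_y\varphi(y_0,w_0)$. By (H3), this covector does not vanish on the convex set $\{1\}\times\mathcal F(y_0)$. Since $D_y\varphi\cdot(1,f_0)=1$, the covector $D_y\varphi(y_0,w_0)$ is positive on that set.

Now (a)–(d) follow from the compactness of $S(y_0)$ and the upper semicontinuity of $S$, after shrinking the boxes and then the ball.

If the derivative in (e) is nonzero, we can solve $\varphi=0$ for $w_i$. This gives a differentiable selection $u(y')\in S(y')$ through the point. For $\lambda\in\Lambda$, the function $\langle\lambda,G(y',u(y'))\rangle$ has a maximum at $y'=y$. Hence $\lambda D_uG=0$ implies $\lambda D_yG=0$, and $\lambda=0$ by (d). ∎

## 4. AUXILIARY RESULTS

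The first lemma concerns a moving polynomial. It provides a set of points that can always be reached without descending much, and whose size is *sublinear* in the length of the motion.

Let $\gamma_0=1$ and $\gamma_i=\gamma_{i-1}/(i+\gamma_{i-1})$. Then $1/\gamma_d=\sum_{i=0}^d d!/i!$, so

$$\gamma_d\geqslant\gamma:=\frac1{3\,d!}.$$

**Lemma 4.1** *Let $Y\subset[0,1]^d$ be compact and semialgebraic, with $\dim Y\leqslant i$. Let $t\mapsto q_t$ be a continuous curve of polynomials of degree at most $m$. Suppose its length in the seminorm $\max_{[0,1]^d}|\nabla q|$ is at most $V$, where $V\geqslant1$. Then there is a set $\mathcal M\subset Y$ of at most $CV^{1-\gamma_i}$ points with the following property. For every $t$, every $w\in Y$ is joined to $\mathcal M$ by a path in $Y$ on which $q_t\geqslant q_t(w)-i$. The constant depends only on $d$, $m$ and the complexity of $Y$.*

**Proof.** For $i=0$ take $\mathcal M=Y$. Let $i\geqslant1$ and $R\in[1,V]$.

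Take a grid of side $c/R$, and mark one point in each component of the intersection of $Y$ with each grid cube. By (F1) and (F2) there are at most $CR^i$ marks. If $c$ is small, each point of $Y$ is joined to a mark by a path in $Y$ of length at most $1/(3R)$.

Cut the curve into at most $2V/R$ pieces of length at most $R$, and choose a polynomial $q$ on each piece. Let $Y^\circ$ be the set of points near which $Y$ is a $C^1$ manifold of dimension $i$. With $\nabla_Y$ the tangential gradient, put

$$Y_q=\{w\in Y^\circ:\ |\nabla_Yq(w)|<2R\},\qquad Y'_q=(Y\setminus Y^\circ)\cup(\overline{Y_q}\setminus Y_q).$$

The set $Y_q$ is open in $Y$. By (F3), $Y'_q$ is compact, of bounded complexity and of dimension less than $i$. Apply the induction hypothesis to $Y'_q$ and the corresponding piece of the curve, and add the resulting points to the marks.

Now fix $t$ and $w$, and let $q$ be the polynomial chosen on the piece containing $t$. Let $w^*$ maximize $q_t$ on the component of $Y\cap\{q_t\geqslant q_t(w)\}$ containing $w$. We can move from $w$ to $w^*$ inside this component, and $w^*$ is a local maximum of $q_t$ on $Y$. Hence either $w^*\in Y'_q$, or $\nabla_Yq_t(w^*)=0$ and $w^*\in Y_q$.

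In the second case, follow the short path from $w^*$ towards a mark for as long as it stays in $Y_q$. There $|\nabla_Yq_t|\leqslant3R$, so $q_t$ drops by at most $1$. We arrive at a mark or at a point of $Y'_q$. From $Y'_q$, induction takes us to a mark with a further drop of at most $i-1$.

The number of points used is at most $C(R^i+VR^{-\gamma_{i-1}})$. Choose $R=V^{1/(i+\gamma_{i-1})}$. ∎

**Lemma 4.2** *Let $X\subset\mathbb R^d$ be a compact box. Let $t\mapsto\psi_t$ be a curve of functions on $X$ that is bounded in $C^m$, and continuous with length at most $V$ in $C^{m-1}$, where $V\geqslant1$. For $0<\sigma\leqslant1$ there is a set $\mathcal M\subset X$ of at most $C\sigma^{-1+\gamma/2}V^{1-\gamma}$ points with the following property. For every $t$, every $w\in X$ is joined to $\mathcal M$ by a path on which $\psi_t\geqslant\psi_t(w)-\sigma/2$. The constant depends only on $X$ and the bound in $C^m$.*

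**Proof.** Divide $X$ into at most $C\sigma^{-d/m}=C\sigma^{-\gamma/2}$ boxes, on each of which the Taylor polynomial of degree $m-1$ approximates $\psi_t$ within $\sigma/8$. Map each box onto the unit cube and multiply the polynomials by $4d/\sigma$. The resulting curve has length at most $CV/\sigma$, and Lemma 4.1 applies. ∎

We also need a Sard lemma along curves that are only Lipschitz. In the setting of Lemma 3.1, let $\mathcal C_\rho$ be the set of $y\in\mathcal O$ for which some chart contains a point $w$ such that:

- $|\varphi(y,w)|\leqslant\rho$;
- for each $i$, either $|\partial_{w_i}\varphi(y,w)|\leqslant\rho$ or $w_i$ is within $\rho$ of an end of its range.

**Lemma 4.3** *If $y(\cdot)$ is a Lipschitz curve in $\mathcal O$ with $\dot y\in\mathcal V$ a.e., then*

$$\operatorname{meas}\{t:\ y(t)\in\mathcal C_\rho\}\leqslant C\rho^{1/(d+1)}\qquad(0<\rho\leqslant1),$$

*with $C$ independent of the curve. In particular, the times at which some point $(y(t),u)$ is singular form a null set.*

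**Proof.** Put $\delta=\rho^{1/(d+1)}$. Moving $w$ by at most $C\rho$, we may assume that it lies on a face of $X$ (possibly $X$ itself), and that $\varphi$ and its gradient along that face are at most $C\rho$ in modulus. Cover the faces by $C\delta^{-d}$ boxes $Q$ of diameter at most $\delta$. Let $T_Q$ be the set of times having such a witness $w\in Q$.

We claim that a set $T\subset T_Q$ of diameter at most $\tau$, where $\tau\geqslant\delta^d$, is a union of at most $C$ sets of diameter at most $C\delta\tau$.

Fix $t_0\in T$, and let $q$ be the Taylor polynomial of degree $d$ of $\varphi(y(t_0),\cdot)$ on $Q$. All witnesses for $T$ lie in $\{w\in Q:|\nabla q|\leqslant C\tau\}$. Suppose the witnesses $w,w'$ of $t,t'\in T$ lie in the same component of this set. By (F1), $|q(w)-q(w')|\leqslant C\delta\tau$. Taylor's formula and the bound on the mixed derivatives of $\varphi$ then give

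$$|\varphi(y(t),w)-\varphi(y(t),w')|\leqslant C\delta\tau.$$

Since $\rho\leqslant\delta\tau$, it follows that

$$\kappa|t-t'|\leqslant|\varphi(y(t),w')-\varphi(y(t'),w')|\leqslant C\delta\tau.$$

This proves the claim. Applying it $d+1$ times covers $T_Q$ by $C$ sets of diameter $C\delta^{d+1}$. Summing over $Q$ gives the estimate. The last assertion follows from Lemma 3.1(c) and (e). ∎

## 5. PROBLEMS WITH MIXED CONSTRAINTS

Let $Z$ be the closed set of times $t\in[\bar a,\bar b]$ at which some point $(\bar y(t),u)$ is singular. Let $\mathcal K(t)$ be the closed convex cone generated by the covectors

$$\lambda D_{t,x}G(\bar y(t),u),\qquad u\in S(\bar y(t)),\quad\lambda\in\Lambda(\bar y(t),u),\quad\lambda D_uG(\bar y(t),u)=0.$$

Functions of bounded variation are allowed to jump at $\bar a$ and $\bar b$.

**Theorem 5.1** *Let $([\bar a,\bar b],\bar x,\bar u)$ be a strong local minimum for $(P)$, and assume (H1)–(H3). Then $Z$ has measure zero, and there exist*

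- *functions of bounded variation $p:[\bar a,\bar b]\to\mathbb R^n$ and $r:[\bar a,\bar b]\to\mathbb R$, and a scalar $\lambda_0\geqslant0$,*
- *an integrable function $\lambda$ with $\lambda(t)\in\Lambda(\bar y(t),\bar u(t))$ a.e.,*
- *a vector measure $\nu$ concentrated on $Z$, with $\frac{d\nu}{d|\nu|}(t)\in\mathcal K(t)$ for $|\nu|$-almost every $t$,*

*such that*

(i) $\inf_{t\in[\bar a,\bar b]}\big(\lambda_0+|p(t)|\big)>0$,

(ii) $(dr,-dp)=D_{t,x}\{\langle p,f\rangle-\langle\lambda,G\rangle\}(\bar y,\bar u)\,dt-\nu$, *and* $D_u\{\langle p,f\rangle-\langle\lambda,G\rangle\}(\bar y,\bar u)=0$ *a.e.*,

(iii) *for a.e. $t$,* $\langle p(t),f(\bar y(t),u)\rangle\leqslant\langle p(t),f(\bar y(t),\bar u(t))\rangle$ *for all* $u\in S(\bar y(t))$,

(iv) $r(t)=\langle p(t),f(\bar y(t),\bar u(t))\rangle$ *a.e.*,

(v) $(-r(\bar a),p(\bar a),r(\bar b),-p(\bar b))\in(N^L_E+\lambda_0\partial^Ll)(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$.

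The measure $\nu$ and unbounded multipliers cannot be avoided. Maximize $x(1)$ on $[-1,1]$ subject to $\dot x=u$, $x(-1)=0$ and $u((u-2)^2-t)=0$. The hypotheses hold, and we may normalize $p\equiv1$. Then $r=0$ for $t<0$ and $r=2+\sqrt t$ for $t>0$.

Nor can (H3) be replaced by independence of the gradients in all the variables $(t,x,u)$. Maximize $x(1)$ on $[0,1]$ subject to $\dot x=u$, $x(0)=0$ and $u^3-x=0$. The solution is $\bar x(t)=(2t/3)^{3/2}$. Conditions (ii) and (v) force $p(t)=\lambda_0t^{-1/2}$ on $(0,1]$, which is either unbounded or violates (i).

### 5.1. Problems with Pointwise Control Constraints

Suppose that $h$ and $g$ do not depend on $x$. Then (H3) asks only that, at singular points, the active gradients with respect to $(t,u)$ be linearly independent. By Sard's theorem this holds after almost every shift of $h$ and $g$ by constants. The covectors in $\mathcal K(t)$ have no $x$ component, so we obtain the following.

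**Corollary 5.2** *Under the hypotheses of Theorem 5.1, if $h$ and $g$ do not depend on $x$, then $p$ is Lipschitz. The multipliers are integrable, and the maximized Hamiltonian agrees a.e. with a function of bounded variation.*

### 5.2. On Less Smooth Problems

**Theorem 5.3** *For each $k\geqslant2$ there is a problem $(P)$ with $k$ controls, one $C^\infty$ equality constraint $h(t,u)=0$, no inequalities and dynamics of class $C^{k-1}$, having the following property. It has a global minimum that satisfies all the hypotheses of Theorem 5.1 except the smoothness of $f$, and for which the conclusions fail.*

**Proof.** The construction is of the kind used in counterexamples to Sard's theorem [19, 20]. Fix $\theta\in(1/k,1/(k-1))$ and put $\rho_i=c\,i^{-\theta}$. Since $\sum\rho_i^k<\infty$, for small $c$ the unit ball contains disjoint balls $B(u_i,\rho_i)$. Choose smooth functions as follows:

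- $\Phi$ is supported in the open unit ball, $0\leqslant\Phi<2$, and $\Phi(w)=1+w_1/2$ for $|w|\leqslant1/2$;
- $\Psi$ is supported in $\{|w|<1/2\}$, and $0\leqslant\Psi\leqslant\Psi(0)=1$;
- $\phi_0$ vanishes on $[0,1]$, takes the value $-2$, and tends to $+\infty$.

Put

$$h(t,u)=\phi_0(|u|)+\sum_i4^{-i}\,\Phi\Big(\frac{u-u_i}{\rho_i}\Big)-t,\qquad f(u)=\sum_i\frac1i\,\Psi\Big(\frac{u-u_i}{\rho_i}\Big).$$

Then $h\in C^\infty$. Also $f\in C^{k-1}$, because $i^{-1}\rho_i^{1-k}\to0$. Maximize $x(1)$ on $[-1,1]$ subject to $\dot x=f(u)$, $x(-1)=0$ and $h=0$. Hypothesis (H2) is clear, and (H3) holds since $D_th=-1$.

A measurable maximizer of $f$ on $S(t)$ is optimal. Conditions (i)–(v) would give $p\equiv\lambda_0>0$ and $r(t)=\lambda_0\max_{S(t)}f$ a.e. For $t>0$ this maximum is continuous, equals $1/i$ at $t=4^{-i}$, and vanishes outside the disjoint intervals $4^{-i}[3/4,5/4]$. It therefore agrees a.e. with no function of bounded variation. ∎

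In this example $u_i\in S(4^{-i})$, while $S(2\cdot4^{-i})$ misses $B(u_i,\rho_i)$. Since $\sum\rho_i=\infty$, the sets $S(t)$ have infinite variation in the Hausdorff metric. With the dynamics $\dot x=u$, Corollary 5.2 applies although the hypothesis of [14] fails.

## 6. PROBLEMS WITH DIFFERENTIAL ALGEBRAIC EQUATIONS

Consider $(P)$ with the dynamics and constraints

$$\dot x=f(t,x,z,u),\qquad 0=h(t,x,z),\qquad g(u)\leqslant0.$$

Here $z$ and $h$ have the same dimension, and the active gradients of $g$ are assumed linearly independent. As in [8], we regard $(z,u)$ as the control. Then $d=\dim u+1$, whatever the number of algebraic variables, and the singular points are those where $\det D_zh=0$. Theorem 5.1 gives the following.

**Corollary 6.1** *Assume (H1) and (H2) at a strong local minimum. Suppose that $[\,D_th+D_xh\,v\ \ D_zh\,]$ has full row rank for all $v\in\mathcal F(\bar y(t))$, at every root $z$ of $h(\bar y(t),\cdot)$ where $\det D_zh=0$. Then (i)–(v) hold, with the maximum in (iii) taken over all admissible $u$ and all roots $z$.*

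Thus the index one condition may fail, to any order, at points that are crossed transversally.

## 7. AN ESTIMATE FOR APPROXIMATE EXTREMALS

Cover $\Gamma$ by the interiors of finitely many balls, each concentric with a ball $\mathcal O$ of Lemma 3.1 and of a quarter of its radius. Let $\mathcal N_1$ be a compact neighborhood of $\Gamma$ inside their union, and take the least $\delta_0$. For $P=(-r,p)$ and parameters $\eta,j>0$, put

$$H(y,P)=\max_{y'\in\mathcal N,\ u\in S(y')}\Big\{P\cdot F(y',u)-\frac{|y'-y|^2}{2\eta}\Big\},$$

$$\mathcal H(y,P)=H(y,P)+\max_{|e|\leqslant\delta_0}\{p\cdot e-j|e|\}.$$

A maximizer $(y',u)$ has an *offset* $z=y'-y$, a *slope* $\zeta=z/\eta$ and a *velocity* $v=F(y',u)+(0,e)$, where $e$ attains the second maximum. For $y\in\mathcal N$, (H2) gives $|z|^2\leqslant C\eta|P|$. Testing with the same maximizer gives

$$H(\tilde y,P)\geqslant H(y,P)+\zeta\cdot(\tilde y-y)-|\tilde y-y|^2/2\eta,\tag{1}$$

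$$\mathcal H(y,\tilde P)\geqslant\mathcal H(y,P)+(\tilde P-P)\cdot v.\tag{2}$$

An *approximate extremal* is an absolutely continuous pair $(y,P)$ on a compact interval $I$, with $y(t)\in\mathcal N_1$, that satisfies two conditions for some function $\ell\geqslant0$.

**(E1)** For a.e. $t$ there are positive weights $\theta_i$ with sum one, and maximizers at $(y(t),P(t))$ with a common $e$, such that

$$\dot y=\sum\theta_iv_i,\qquad\Big|\dot P+\sum\theta_i\zeta_i\Big|\leqslant\ell.$$

**(E2)** The function $\chi(t)=\mathcal H(y(t),P(t))$ satisfies $|\chi|\leqslant C_*$ and $|\dot\chi|\leqslant\ell$, and $\|\ell\|_{L^2}\leqslant C_*$.

We write $N=1+|P|$.

**Proposition 7.1** *There is $\eta_0>0$ such that every approximate extremal with $\eta N\leqslant\eta_0$ on $I$ satisfies*

$$\max_IN+\int_I\Big(|\dot P|+\sum\theta_i|\zeta_i|\Big)dt\leqslant C\min_IN.$$

*The constant depends on the data and on $C_*$, but not on $\eta$ or $j$.*

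The idea is as follows. When the Hamiltonian rises steeply along the trajectory, $P$ moves so as to lower the value of every velocity. A later steep fall then requires a peak of the Hamiltonian with $P$ frozen. By Lemma 4.2, the number of peaks is sublinear in the variation of $P$, and this closes the estimate.

**Proof.** It suffices to bound $\int|\dot P|/N$, since the slopes are controlled by (4) below.

Cutting $I$ into a bounded number of pieces, we may assume that $y(\cdot)$ stays in one quarter ball. Extend $y(\cdot)$ for a fixed time in both directions, with a constant velocity in $\mathcal V$, so that it stays in the half ball. For small $\eta_0$, all offsets are at most a quarter of the radius of $\mathcal O$, and all velocities lie in $\mathcal V$.

Three large constants $L$, $C_1$, $K$ appear below and are fixed in this order. The requirements on $L$ and $C_1$ arise in Step 4, and those on $K$ in Steps 2 and 3. We decrease $\kappa$ when convenient.

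*Step 1. Large slopes.* At a stable maximizer, moving $y'$ towards $y$ shows that $|\zeta|\leqslant C|P|$. At a maximizer in a chart, put $\psi(y,w)=P\cdot F(y,\upsilon(y,w))$. The Lagrange rule gives a scalar $\omega$ such that, at $(y',w)$,

$$\zeta=D_y\psi+\omega D_y\varphi,\qquad \partial_{w_i}\psi=-\omega\,\partial_{w_i}\varphi\quad\text{for interior }w_i.\tag{3}$$

Hence there is $C_0$ such that any maximizer with $|\zeta|\geqslant C_0N$ lies in a chart, has $|\omega|\geqslant c|\zeta|$, and is of one of two types:

- *rising*: $\omega>0$ and $\zeta\cdot v\geqslant\kappa|\zeta|$ for all $v\in\mathcal V$;
- *falling*: $\omega<0$ and $\zeta\cdot v\leqslant-\kappa|\zeta|$ for all $v\in\mathcal V$.

*Step 2. Steep times.* Let $t$ be a point of differentiability at which (E1) holds. The function

$$s\mapsto P(s)\cdot v_i-|y'_i-y(s)|^2/2\eta-j|e|$$

touches $\chi$ from below at $t$. Therefore $\dot P\cdot v_i+\zeta_i\cdot\dot y=\dot\chi$, which gives

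$$\Big|\sum_{i'}\theta_{i'}(\zeta_i\cdot v_{i'}-\zeta_{i'}\cdot v_i)\Big|\leqslant C\ell.$$

Let $a_+$ and $a_-$ be the sums of $\theta_i|\zeta_i|$ over the rising and the falling maximizers, and let $\theta_+$ be the total weight of the rising ones. Multiply the inner sum by $\theta_i$ and add over rising $i$. The terms with both indices rising cancel, leaving

$$(1-\theta_+)a_++\theta_+a_-\leqslant C(N+\ell).$$

Consequently,

$$\min(a_+,a_-)\leqslant C(N+\ell),\qquad\sum\theta_i|\zeta_i|\leqslant C(|\dot P|+N+\ell).\tag{4}$$

Call $t$ *steep* if $|\dot P|\geqslant K(N+\ell)$. For large $K$, (4) shows that almost every steep time belongs to one of two sets:

- $\mathcal U$, where $\dot P\cdot v\leqslant-\kappa|\dot P|$ for all $v\in\mathcal V$, and some rising maximizer has $|\zeta|\geqslant KN/2$;
- $\mathcal D$, where $\dot P\cdot v\geqslant\kappa|\dot P|$ for all $v\in\mathcal V$, and some falling maximizer has $|\zeta|\geqslant KN/2$.

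Let $\mu$ be the measure $|\dot P|N^{-1}dt$ restricted to the steep times, and put $V=1+\mu(I)$. The other times contribute a bounded amount to $\int|\dot P|/N$, so we must bound $V$. Statements below about $\mathcal U$ have counterparts for $\mathcal D$, obtained by reversing time.

*Step 3. Firm times.* Define the frozen profile

$$R_t(s)=\frac{H(y(s),P(t))-H(y(t),P(t))}{N(t)}.$$

Call $t\in\mathcal U$ *$\sigma$-firm* if there is $t'>t$ in the extended interval such that

$$R_t(s)\geqslant-L(s-t)\ \text{ on }[t,t'],\qquad R_t(t')\geqslant\sigma+L(t'-t).$$

For $t\in\mathcal D$ use the mirror definition. Let $B_\sigma$ be the set of steep times that are not $\sigma$-firm. We prove, for $\sigma$ below a fixed $\sigma_0\in(0,1)$ in the second statement, that

$$\text{every steep time }t\text{ is }C_1\eta N(t)\text{-firm},\tag{5}$$

$$t\in B_\sigma\ \Longrightarrow\ y(t)\in\mathcal C_{C\sqrt\sigma}.\tag{6}$$

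Let $t\in\mathcal U$, and take its rising maximizer, with $y'=y(t)+z$ and chart coordinate $w$. By (1),

$$NR_t(s)\geqslant\tfrac\kappa2|\zeta|(s-t)\qquad\text{for }0\leqslant s-t\leqslant c\eta|\zeta|.$$

These times lie in the extended interval if $\eta_0$ is small. For large $K$ it follows that $t$ is $(c\eta|\zeta|^2/N)$-firm, with $c$ independent of $K$. This gives (5). It also shows that $|z|\leqslant\sigma$ when $t\in B_\sigma$.

Put $\rho=\sqrt\sigma$, and suppose $y'\notin\mathcal C_\rho$. Then some coordinate $w_i$ is farther than $\rho$ from the ends of its range, and $a:=|\partial_{w_i}\varphi(y',w)|>\rho$. Move $w_i$ by $\vartheta\in[0,c\rho]$ in the direction that decreases $\varphi$, obtaining $w_\vartheta$.

The equation $\varphi(y(s)+z,w_\vartheta)=0$ has a solution $s_\vartheta$, continuous in $\vartheta$, with $ca\vartheta\leqslant s_\vartheta-t\leqslant Ca\vartheta$. Use this point, with the same offset, as a competitor in $H$. By (3),

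$$NR_t(s_\vartheta)\geqslant\omega a\vartheta-CN(\vartheta^2+a\vartheta)\geqslant(cK-C)Na\vartheta.$$

For large $K$ this makes $t$ $\sigma$-firm. Hence $t\in B_\sigma$ implies $y'\in\mathcal C_\rho$, and (6) follows because $|z|\leqslant\sigma$.

*Step 4. Cuts.* In each chart apply Lemma 4.2 to

$$\psi_t(w)=P(t)\cdot F\big(y(t),\upsilon(y(t),w)\big)/N(t).$$

This curve has length at most $CV$. For each resulting point $w^\sharp$, the increasing function $s\mapsto\varphi(y(s),w^\sharp)$ has at most one zero. Call these zeros the *$\sigma$-cuts*. Their number satisfies

$$n(\sigma)\leqslant C\sigma^{-1+\gamma/2}V^{1-\gamma}.\tag{7}$$

A *$\sigma$-cell* is a closed interval $J\subset I$ with no $\sigma$-cut in its interior. We claim that if $J$ is a $\sigma$-cell and $t\in J\cap\mathcal U$ is $\sigma$-firm, then

$$R_t(s)\geqslant-L(s-t)\quad\text{for all }s\in J,\ s\geqslant t.\tag{8}$$

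Write $N=N(t)$. By (5), $t$ is $\sigma^*$-firm, where $\sigma^*=\max(\sigma,C_1\eta N)$. Suppose that (8) fails at $s_1$. Then $R_t(s)-L(s-t)$ attains its maximum over $[t,s_1]$ at an interior point $s_0$, and

$$R_t(s_0)\geqslant\sigma^*+L(s_0-t).$$

Take a maximizer at $(y(s_0),P(t))$, with offset $z$ and slope $\zeta$. If it were rising or falling with $\kappa|\zeta|>LN$, then (1) would contradict the maximality of $s_0$. Hence $|z|\leqslant\max(C_0,L/\kappa)\,\eta N$.

If this maximizer is stable, keep its offset and use Lemma 3.1(c). We get $0=R_t(t)\geqslant R_t(s_0)-C(s_0-t)$, which is impossible for $L\geqslant C$.

Otherwise it has a chart coordinate $w$. Join $w$ to a point $w^\sharp$ as in Lemma 4.2, for the function $\psi_t$. The sign of $\varphi(y(\cdot),w^\sharp)$ does not change on $J$. Put $s=t$ if this function is nonnegative on $J$, and $s=s_1$ otherwise. Since $\varphi(y(s_0)+z,w)=0$, in both cases

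$$\varphi(y(s)+z,w)\,\varphi(y(s),w^\sharp)\leqslant0.$$

Move along the path while shrinking the offset to zero. We find $w''$ on the path and $\vartheta\in[0,1]$ with $\varphi(y(s)+\vartheta z,w'')=0$. This is a competitor in $H(y(s),P(t))$ with no larger penalty, so

$$R_t(s)\geqslant R_t(s_0)-\sigma/2-C\big(|z|+(s_0-t)+(s-t)\big).$$

Here $C$ depends only on Lemma 3.1. Choose $L\geqslant C$, and then $C_1$ so that $C|z|\leqslant\sigma^*/4$. We obtain $R_t(s)\geqslant\sigma^*/4-L(s-t)$. This is false both for $s=t$ and for $s=s_1$, which proves (8).

*Step 5. One cell.* For a $\sigma'$-cell $J$ put

$$\beta=\beta(J)=\mu(J\cap B_{\sigma'})+\int_J(1+\ell)\,dt.$$

We show that there are constants $M$ and $\beta_0\in(0,1]$ such that $\beta\leqslant\beta_0$ implies

$$\mu(J)\leqslant M,\qquad\mu(J\cap B_\sigma)\leqslant C(\sigma+\beta)\quad\text{for all }\sigma>0.\tag{9}$$

Assume first that $\mu(J)\leqslant M$ and $\beta\leqslant1$, for an arbitrary $M$. Then $N$ varies on $J$ by at most a factor $C_M$. Let $\bar N=\max_JN$ and

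$$W(t)=\min_{s\in J,\ s\geqslant t}\big\{\mathcal H(y(s),P(t))+L\bar N(s-t)\big\}-\chi(t).$$

This function is absolutely continuous and nonpositive. By (2),

$$\dot W\geqslant\min_{v\in\mathcal V}\dot P\cdot v-L\bar N-\ell\quad\text{a.e.}$$

By (8), $W$ vanishes at the $\sigma'$-firm times of $J\cap\mathcal U$, so $\dot W=0$ at almost all of them. Let $t_*$ be their infimum, or the right end of $J$ if there are none. Then $W(t_*)=0$.

Let $J^-$ and $J^+$ be the parts of $J$ before and after $t_*$. Integrate $\dot W$ over $J^+$. The times of $\mathcal D$ contribute at least $\kappa\int_{J^+\cap\mathcal D}|\dot P|-C\bar N\beta$. The remaining times contribute at least $-C\bar N\beta$. Since the integral is nonpositive and $J^-\cap\mathcal U\subset B_{\sigma'}$ up to a null set, we get

$$\int_{J^+\setminus\mathcal U}|\dot P|+\int_{J^-\setminus\mathcal D}|\dot P|\leqslant C_M\,\beta\min_JN.\tag{10}$$

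Suppose now that $C_M\beta\leqslant1$. For $s<t$ in $J^+$ and $v\in\mathcal V$, (10) gives

$$\kappa\int_s^t|\dot P|\leqslant(P(s)-P(t))\cdot v+C\min_JN.$$

If $v$ is the velocity of a maximizer at time $t$, then $P(t)\cdot v\geqslant\chi(t)\geqslant-C_*$. If $v=F(y(s),u)$ with $u\in S(y(s))$, then $P(s)\cdot v\leqslant\chi(s)\leqslant C_*$. These two choices yield

$$\int_s^t|\dot P|\leqslant C\min(N(s),N(t)),$$

with $C$ independent of $M$. Apply this on each side of a minimum point of $N$ in $J^+$, and argue in the same way on $J^-$. We obtain $\mu(J)\leqslant M_0$, with $M_0$ independent of $M$.

Fix $M=M_0+1$ and $\beta_0=\min(1,1/C_M)$. A cell with $\beta\leqslant\beta_0$ and $\mu(J)>M$ would contain a cell of measure exactly $M$, which we have just excluded. This proves the first part of (9).

For the second part, let $t\in J\cap\mathcal U$ be $\sigma'$-firm, and let $t'$ be the right end of $J$. By (2), (E2) and (10),

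$$R_t(t')\geqslant c\,\mu(\mathcal U\cap[t,t'])-C\beta.$$

Together with (8), this shows that $t$ is $\sigma$-firm unless $\mu(\mathcal U\cap[t,t'])\leqslant C(\sigma+\beta)$. The exceptional times of $\mathcal U$ lie in a final segment of $J$ and have measure at most $C(\sigma+\beta)$. The same reasoning applies to $\mathcal D$, and the times that are not $\sigma'$-firm have measure at most $\beta$. This proves (9).

*Step 6. Recursion.* Put $A(\sigma)=\mu(B_\sigma)$ and $\sigma'=\sigma^{1+\gamma/2}$, for $\sigma\leqslant\sigma_0$. Let $T$ be the $\sqrt\sigma$-neighborhood of $B_\sigma$ in $I$. It has at most $C\sigma^{-1/2}$ components.

By (6), $y(T)\subset\mathcal C_{C\sqrt\sigma}$. Lemma 4.3 and the Cauchy–Schwarz inequality give

$$\int_T(1+\ell)\,dt\leqslant C\sigma^{1/(4d+4)}.$$

Divide $T$ at the $\sigma'$-cuts. Then subdivide so that $\beta\leqslant\beta_0$ on each cell, using at most $\beta(T)/\beta_0$ additional points. Summing (9) and using (7), we get

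$$A(\sigma)\leqslant C\big[A(\sigma')+\sigma\,n(\sigma')+\sigma^{1/2}+\sigma^{1/(4d+4)}\big]\leqslant C A(\sigma')+C\sigma^{\gamma^2/4}V^{1-\gamma}.$$

Iterate with $\sigma_i=\sigma_0^{(1+\gamma/2)^i}$. By (5), $A(\sigma_i)=0$ for large $i$. The series $\sum_iC^i\sigma_i^{\gamma^2/4}$ converges, because $\sigma_i$ decays doubly exponentially. Hence $A(\sigma_0)\leqslant CV^{1-\gamma}$.

Finally, divide all of $I$ into $\sigma_0$-cells with $\beta\leqslant\beta_0$. The first part of (9) gives

$$V\leqslant C\big(1+n(\sigma_0)+A(\sigma_0)\big)\leqslant CV^{1-\gamma}.$$

Since $V$ is finite, it is bounded by a constant. ∎

## 8. PROOF OF THEOREM 5.1

The set $Z$ is null by Lemma 4.3.

Adjoin to the state new components, with free endpoints, whose velocities are $u$ and $|u|^2$. This preserves the hypotheses and the strong local minimum. By (ii) and (v), the new components of $p$ must vanish. It therefore suffices to treat the enlarged problem, for which we keep the same notation.

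We assume that the multipliers of the theorem do not exist. We first derive an error bound for the convexified problem, and then contradict optimality. Alternatives of this kind are familiar for regular problems [10, 15].

Let $\bar l$ be the optimal cost, and put $\mathcal E=\{(\xi,\alpha):\xi\in E,\ l(\xi)\leqslant\alpha\}$. For an arc $x$ put

$$\Delta_\alpha(x)=\int_a^bd_{\mathcal F(t,x(t))}(\dot x(t))\,dt+d_{\mathcal E}(a,x(a),b,x(b),\alpha).$$

We call the integrand the *defect* of $x$.

**Lemma 8.1** *If the multipliers do not exist, the following holds for all large $j$. Let $\tilde x$ be an arc within distance $j^{-2}$ of $\bar x$, with defect at most $\delta_0$ a.e. Let $|\alpha-\bar l|\leqslant j^{-2}$ and $\Delta_\alpha(\tilde x)\leqslant j^{-2}$, and put $\rho=j\Delta_\alpha(\tilde x)$. Then there is an arc $x$ with graph in $\mathcal N_1$ such that*

$$\Delta_\alpha(x)=0,\qquad|a-\tilde a|+|b-\tilde b|\leqslant\rho,\qquad\|x-\tilde x\|_{L^2(a,b)}\leqslant2\rho.$$

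**Proof.** Suppose that the assertion fails along a sequence $j\to\infty$, with data $\tilde x,\alpha$ depending on $j$. Then $0<\rho\leqslant1/j$.

*The auxiliary problem.* Minimize

$$\int_a^b\Big[\sum_{i=0}^{n+1}\theta_i\frac{|y'_i-y|^2}{2\eta}+j|e|+\frac{|x-\tilde x(t)|^2}{2\rho}\Big]dt+j\,d_{\mathcal E}(y(a),y(b),\alpha)+|a-\tilde a|+|b-\tilde b|$$

subject to $\dot x=\sum\theta_if(y'_i,u_i)+e$ and $y(t)\in\mathcal N_1$. The controls are convex weights $\theta_i$, points $y'_i\in\mathcal N$ and $u_i\in S(y'_i)$, and a vector $e$ with $|e|\leqslant\delta_0$.

The problem is convexified and its controls are compact, so it has a minimizer. The arc $\tilde x$ is admissible with cost $\rho$, so the minimum is at most $\rho$. Since the arcs are equi-Lipschitz, the minimizers tend to $\bar x$ as $j\to\infty$, uniformly in $\eta$. In particular, the constraint $y(t)\in\mathcal N_1$ is inactive for large $j$.

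Suppose that, along a sequence $\eta\to0$, the minimizers had $e=0$ and $d_{\mathcal E}=0$. Since $\mathcal F$ is upper semicontinuous with compact convex values, a limit of them would satisfy the assertion of the lemma. We can therefore choose $\eta=\eta_j\leqslant j^{-2}$ and a minimizer $y_j$ for which

$$e\not\equiv0\quad\text{or}\quad d_{\mathcal E}(y_j(a_j),y_j(b_j),\alpha)>0.\tag{11}$$

Apply the maximum principle of section 2, with $y$ as the state. We obtain $P_j$ satisfying (E1) and (E2), with

$$\chi=|x_j-\tilde x|^2/2\rho,\qquad\ell_j=C|x_j-\tilde x|/\rho.$$

Indeed, $\|\ell_j\|_{L^2}\leqslant C$ and $\int\chi\leqslant\rho$, so $C_*$ is independent of $j$. Moreover,

$$|(P_j(a_j),-P_j(b_j))-j\xi_j|\leqslant2,\qquad(\xi_j,-\lambda_{0,j})\in\partial^Ld_{\mathcal E}(y_j(a_j),y_j(b_j),\alpha).\tag{12}$$

The vector $(\xi_j,-\lambda_{0,j})$ is a limiting normal to $\mathcal E$ at a nearest point, so $\lambda_{0,j}\geqslant0$. Its norm is at most one, and equals one in the second case of (11).

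By (12), $N_j(b_j)\leqslant j+3$. Apply Proposition 7.1 on the largest interval ending at $b_j$ on which $\eta_jN_j\leqslant\eta_0$. There $\eta_jN_j\leqslant C/j$, so for large $j$ this interval is all of $[a_j,b_j]$. Hence

$$\max N_j+\int\Big(|\dot P_j|+\sum\theta_i|\zeta_i|\Big)dt\leqslant C\min N_j\leqslant Cj.\tag{13}$$

In the first case of (11), the maximum condition in $e$ gives $|p_j(t)|\geqslant j$ at some time. Thus, in both cases, (12) and (13) give

$$\lambda_{0,j}+\min N_j/j\geqslant c.$$

The bound on $\chi$ gives $|r_j|\leqslant C(1+|p_j|)$.

*Passage to the limit.* By Helly's theorem, along a subsequence $P_j/j$ converges on $(\bar a,\bar b)$ to a function $P=(-r,p)$ of bounded variation, and $\lambda_{0,j}\to\lambda_0$. Define $P(\bar a)$ and $P(\bar b)$ as the limits of the end values. Then $dP_j/j\to dP$ weakly$^*$, and (i) holds. Condition (v) follows from (12), the closedness of the limiting normal cone, and the sum rule for $l$ and the indicator of $E$.

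We have $\int|e_j|\to0$ and $\dot x_j\to\dot{\bar x}$ weakly$^*$. The adjoined components of the state therefore give

$$\int\sum\theta_i|u_i-\bar u(t)|^2\,dt\to0.\tag{14}$$

The offsets tend to zero uniformly. By Lemma 3.1(d), each maximizer has a multiplier $\lambda_i\in\Lambda(y'_i,u_i)$, which we select measurably, such that at $(y'_i,u_i)$

$$\zeta_i=P_jD_yF-\lambda_iD_yG,\qquad0=P_jD_uF-\lambda_iD_uG.\tag{15}$$

Let $J$ be a compact interval in $(\bar a,\bar b)\setminus Z$. On $J$, regularity gives $|\lambda_i|+|\zeta_i|\leqslant C_Jj$ for large $j$. Hence $P_j/j$ converges uniformly on $J$, and a subsequence of $\sum\theta_i\lambda_i/j$ converges weakly$^*$ to some $\lambda$. A diagonal argument defines $\lambda$ almost everywhere.

By (14) we may pass to the limit in (E1), (15) and the complementarity conditions. Thus $P$ is locally Lipschitz on $(\bar a,\bar b)\setminus Z$. There it satisfies (ii) without $\nu$, and $\lambda(t)\in\Lambda(\bar y(t),\bar u(t))$. Lemma 3.1(d) gives $|\lambda|\leqslant C(|\dot P|+|P|)$, so $\lambda$ is integrable.

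Where $|p_j|>j$ we have $|e_j|=\delta_0$. The measure of this set therefore tends to zero, and the second term of $\mathcal H/j$ tends to zero in measure. On $J$ the penalties divided by $j$ also tend to zero, $\chi/j\to0$, and $S$ is continuous near $\bar y(J)$. The maximum condition and (14) now give

$$P\cdot F(\bar y,\bar u)=\max_{u\in S(\bar y)}P\cdot F(\bar y,u)=0\quad\text{a.e.}$$

These are (iii) and (iv).

*The singular part.* Let $\nu$ be the singular part of $dP$. Fix $t_0\in[\bar a,\bar b]$ and $\varepsilon>0$. For maximizers with $y'$ near $\bar y(t_0)$ we have

$$d_{\mathcal K(t_0)}(-\zeta)\leqslant\varepsilon|\zeta|+C_\varepsilon|P_j|.$$

Otherwise, divide (15) by $|\zeta|$ along a violating sequence and use Lemma 3.1(d). A limit of $-\zeta/|\zeta|$ would then lie in $\mathcal K(t_0)$, a contradiction.

By (13) we may assume that $j^{-1}\sum\theta_i|\zeta_i|\,dt$ converges weakly$^*$ to a finite measure $\vartheta$. Since $\mathcal K(t_0)$ is a convex cone,

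$$d_{\mathcal K(t_0)}(dP(J))\leqslant\varepsilon\,\vartheta(J)+C_\varepsilon|J|$$

for small intervals $J$ centered at $t_0$ whose ends are not atoms of $\vartheta$. For $|\nu|$-almost every $t_0$, as $J$ shrinks, $|J|/|\nu|(J)\to0$ and $\vartheta(J)/|\nu|(J)$ has a finite limit. Divide by $|\nu|(J)$, shrink $J$, and let $\varepsilon\to0$. This gives $\frac{d\nu}{d|\nu|}(t_0)\in\mathcal K(t_0)$. Since $\mathcal K=\{0\}$ off $Z$, the measure $\nu$ is concentrated on $Z$.

We have constructed the multipliers of Theorem 5.1, contrary to assumption. ∎

**End of the proof of Theorem 5.1.** Fix a large $j$ as in Lemma 8.1, such that $\bar x$ is optimal within distance $j^{-2}$. For $\alpha<\bar l$ let $\mathcal A$ be the set of arcs with $\Delta_\alpha=0$ whose distance from $\bar x$ is less than $j^{-2}$. Since $\Delta_\alpha(\bar x)\leqslant\bar l-\alpha$, the lemma shows that $\mathcal A$ is nonempty for $\alpha$ close to $\bar l$. Fix such an $\alpha$.

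The arcs of $\mathcal A$ are trajectories of the convexified system. We find an ordinary trajectory among them by the Baire category method, in the spirit of [6, 11].

The set $\mathcal A$ is open in a compact metric space. The map $x\mapsto\dot x\in L^2(\mathbb R)$ is a pointwise limit of continuous maps, namely difference quotients. It therefore has a point of continuity $x^*\in\mathcal A$. We claim that $\dot x^*(t)$ is an extreme point of $\mathcal F(t,x^*(t))$ for a.e. $t$.

Suppose not. Then there is a measurable $\xi$, nonzero on a set of positive measure, with $\dot x^*\pm\xi\in\mathcal F(t,x^*(t))$. By Lemma 4.3 we can choose an interior Lebesgue point $t_0$ of $\xi$ such that $\xi_0=\xi(t_0)\ne0$ and all points over $(t_0,x^*(t_0))$ are regular. By Robinson's theorem, $\mathcal F$ is Lipschitz near $(t_0,x^*(t_0))$. Let $J$ be a short interval centered at $t_0$ with

$$\int_J|\xi-\xi_0|\,dt\leqslant\frac{|\xi_0|\,|J|}{4(n+1)}.$$

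Divide $J$ into blocks of length $\tau$, and each block into $n+1$ equal parts. By linear algebra there is a function $\vartheta$, zero outside $J$ and constant on each part, such that on every block $\max|\vartheta|=1$ and $\int\vartheta\xi=0$. Put

$$\tilde x(t)=x^*(t)+\int_{-\infty}^t\vartheta\xi.$$

Then $\tilde x=x^*$ outside $J$, and $|\tilde x-x^*|\leqslant C\tau$. The defect of $\tilde x$ is at most $C\tau$, and $\Delta_\alpha(\tilde x)\leqslant C\tau|J|$.

On at least half of the blocks, the mean of $\xi$ on every part is within $|\xi_0|/2$ of $\xi_0$. On those blocks the Lipschitz function $\tilde x-x^*$ oscillates by at least $c\tau$. Its distance in $L^2(J)$ from the functions that are constant on each block is therefore at least $c\tau|J|^{1/2}$. The constants $c$ and $C$ do not depend on $J$ or $\tau$.

For small $\tau$, Lemma 8.1 gives arcs $x^\tau\in\mathcal A$ that tend to $x^*$ and satisfy

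$$\|x^\tau-\tilde x\|_{L^2(J)}\leqslant Cj\tau|J|.$$

Fix $J$ so short that $Cj|J|\leqslant\frac c2|J|^{1/2}$. Poincaré's inequality on the blocks then gives

$$\|\dot x^\tau-\dot x^*\|_{L^2(J)}\geqslant\tfrac c2|J|^{1/2}$$

for all small $\tau$. This contradicts continuity at $x^*$ and proves the claim.

Extreme points of $\mathcal F(y)$ belong to $f(y,S(y))$. By measurable selection, $x^*$ is the trajectory of an admissible process for $(P)$, with cost at most $\alpha<\bar l$. This contradicts the optimality of $\bar x$. ∎

## 9. CONCLUSIONS AND FUTURE WORK

Under (H1)–(H3), the derivative along the motion can replace one missing rank in the control. The maximum principle keeps its full Weierstrass condition and its pointwise nontriviality. The only new term is a measure carried by a null set of times. Unlike the regular theory, where $C^1$ data suffice in every dimension, this result needs smoothness that grows with the dimension.

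We leave three questions open.

(i) For $d\geqslant2$, the least sufficient integer order of smoothness lies between $d$ and $6d\cdot d!$. We do not know its value.

(ii) Can linear independence in (H3) be weakened to positive linear independence?

(iii) Is it enough to impose (H3) for the velocities of the optimal trajectory, rather than for all of $\mathcal F(\bar y(t))$?
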